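\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\title{From a $k$-DPP back to its kernel:\\ identifiability in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the kernel of a determinantal point process (DPP) survives conditioning on the number of points. Let the ground space be a manifold of dimension at least two, and let $k\ge3$. For every continuous real kernel whose $k$-DPP has positive density at distinct points, this one law determines all principal minors of order at most $k$, up to a rescaling of the kernel. If the space is connected and the kernel has no zeros, the law determines the kernel itself up to a constant. No genericity, smoothness, stationarity or parametric form is assumed. Both thresholds are sharp. The result fails for $k=2$ in every dimension. It also fails on an interval, where the Jacobi functions $\dn$ and $\cn$ give two strictly positive definite kernels with the same $k$-DPP for every $k$.
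\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A determinantal point process with kernel $L$ gives a finite configuration $A$ a weight proportional to the principal minor $\det(L_A)$~\cite{KT12}. Many applications fix the number of points, which leads to the $k$-DPP~\cite{KT11}. On a continuous ground space, this model is used to draw diverse samples~\cite{AFT} and, under the name of continuous volume sampling, to choose interpolation nodes~\cite{BBC}.

For the full DPP, identifiability is well understood. Symmetric matrices with equal principal minors are sign similar~\cite{ES}, and Stevens~\cite{Stevens} proved the same for symmetric kernels on an arbitrary set. Baraud~\cite{Baraud} discusses the spectral parametrization, and nonsymmetric kernels are treated in~\cite{AA,GL}. Reconstruction in the symmetric case starts by reading $L(u,u)$ and $|L(u,v)|$ off the minors of orders one and two. A $k$-DPP with $k\ge3$ displays neither.

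The closest work is that of Hino and Yano~\cite{HY}, who examine $k$-DPPs on $N$ items. They list invariances that amount to $L\mapsto cDLD$, with $c>0$ and $D$ a diagonal sign matrix, and they find further null directions of the score when $\binom Nk<N(N+1)/2$. Their equicorrelation example shows that some kernels have additional equivalents for every $N$. So on a finite set no uniqueness theorem can cover all positive definite kernels. We ask whether such a theorem holds on a continuous space. The answer depends on the dimension of the space.

This paper makes two contributions.
\begin{enumerate}
\item \emph{Identifiability without exceptional kernels.}
Suppose that the ground space has dimension at least two, that $k\ge3$, and that $L$ is continuous and strictly positive definite. Theorem~\ref{thm:main} shows that a continuous kernel $M$ has the same $k$-DPP as $L$ exactly when, for some $c>0$,
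\[
\det(M_A)=c^{|A|}\det(L_A)\qquad\text{for all }|A|\le k.
\]
For Gaussian, Mat\'ern and all other zero-free kernels of this kind on a connected space, it follows that $M=cL$.

\item \emph{Sharpness, and an elliptic obstruction in dimension one.}
The kernels $\dn(u-v)$ and $\cn(u-v)$ on an interval have the same conditional law at every cardinality. Further examples show that $k=2$ is not enough and that the signs of a kernel with zeros need not be determined.
\end{enumerate}

The role of dimension recalls Mairhuber's theorem~\cite{Mai} that Haar systems do not exist on planar domains, but the mechanism is different. We show that two inequivalent kernels with the same $3$-DPP must, somewhere near the diagonal, be algebraic functions of finitely many continuous features. A Galois argument makes them rational. Their zeros and poles then produce a real function on whose level sets the kernel has rank at most two. In dimension at least two some level set is infinite, and this contradicts positivity.

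% =====================================================================
\section{$k$-DPPs on a continuous ground space}
% =====================================================================

Let $\Y$ be a nonempty separable metric space with the following property.
\begin{itemize}
\item[(D)] Every nonempty open subset contains a homeomorphic copy of a closed two-dimensional disc.
\end{itemize}
Manifolds of dimension at least two, with or without boundary, satisfy (D), and (D) passes to open subsets. Fix a $\sigma$-finite Borel measure $m$ of full support.

A \emph{kernel} is a continuous, symmetric, positive semidefinite function $L:\Y^2\to\R$. We write $L_{uv}=L(u,v)$ and $L_A=(L_{uv})_{u,v\in A}$. When $Z_k(L):=\int\det(L_A)\,dm^{\otimes k}(A)$ is finite and positive, the $k$-DPP $P^k_L$ is the law on $\Y^k$ with density $\det(L_A)/Z_k(L)$. By continuity, $P_L^k=P_M^k$ holds if and only if the minors of order $k$ of $L$ and $M$ are proportional.

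Let $\mathcal L_k$ be the set of kernels such that $Z_k(L)<\infty$ and $\det(L_A)>0$ for every set $A$ of $k$ distinct points. The smaller minors are then positive too. Every strictly positive definite kernel with integrable diagonal lies in $\mathcal L_k$ for all $k$.

We use (D) only through the next lemma.

\begin{lemma}[Level sets]\label{lem:level}
A continuous real function $f$ on a nonempty open set $O\subseteq\Y$ is constant on some set $\{u,u_1,u_2,\ldots\}\subseteq O$ of distinct points with $u_j\to u$.
\end{lemma}

\begin{proof}
Take a closed disc in $O$. If $f$ is constant on it, we are done. Otherwise choose $p,q$ in the disc with $f(p)<c<f(q)$. The disc contains infinitely many arcs from $p$ to $q$ that are disjoint apart from their endpoints. Each meets $\{f=c\}$, and the disc is compact.
\end{proof}

\subsection{The three-point identity}\label{sec:three}

The main case is $k=3$. From here to the end of Section~\ref{sec:alg}, let $L$ and $M$ be kernels with $\det(L_A)=\det(M_A)>0$ for all sets $A$ of three distinct points. Put
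\[
x_{uv}=\frac{L_{uv}}{\sqrt{L_{uu}L_{vv}}},\qquad
y_{uv}=\frac{M_{uv}}{\sqrt{M_{uu}M_{vv}}},\qquad
w_u=\frac{M_{uu}}{L_{uu}}.
\]
Write $x^b_{uv}=x_{uv}-x_{ub}x_{vb}$ for the Schur complement at $b$. The $3\times3$ principal minor of $x$ is
\[
\Gamma_x(u,v,b)=1-x_{uv}^2-x_{ub}^2-x_{vb}^2+2x_{uv}x_{ub}x_{vb}
=x^b_{uu}x^b_{vv}-(x^b_{uv})^2 .
\]
Define $y^b$ and $\Gamma_y$ in the same way. The hypothesis becomes
\begin{equation}\label{eq:main}
\Gamma_x(u,v,b)=w_uw_vw_b\,\Gamma_y(u,v,b)\qquad(u,v,b\in\Y).
\end{equation}
At distinct points, $\Gamma_x>0$ and $|x_{uv}|,|y_{uv}|<1$. In particular, $x$ cannot have rank at most two on an infinite set. The ratio of the minors of order two is
\[
R(u,b)=w_uw_b\,\frac{1-y_{ub}^2}{1-x_{ub}^2}\qquad(u\ne b).
\]

\begin{lemma}[Proportional lower minors]\label{lem:prop}
Let $O$ be nonempty and open. If $1-x_{ub}^2=w_u\sqrt{w_b}\,(1-y_{ub}^2)$ for all $u,b\in O$, then $w=1$ on $O$ and $x^2=y^2$ on $O^2$.
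\end{lemma}

\begin{proof}
Exchanging $u$ and $b$ shows that $w$ is constant on $O$. With $\lambda=w^{3/2}$, we have $1-x^2=\lambda(1-y^2)$, and \eqref{eq:main} gives $(x^b_{uv})^2=\lambda^2(y^b_{uv})^2$.

Fix $b\in O$, apply Lemma~\ref{lem:level} to $x_{\cdot b}$ on $O\setminus\{b\}$, and let $v=u_j$ with $j$ large. Then $x_{vb}=x_{ub}$, so $y_{vb}^2=y_{ub}^2$, and continuity gives $y_{vb}=y_{ub}$. Continuity also makes $x^b_{uv}$ and $y^b_{uv}$ positive, so $x^b_{uv}=\lambda y^b_{uv}$. Subtracting this from $x^b_{uu}=\lambda y^b_{uu}$ yields
\[
1-x_{uv}=\lambda(1-y_{uv})\neq0 .
\]
Dividing $1-x_{uv}^2=\lambda(1-y_{uv}^2)$ by this equation gives $x_{uv}=y_{uv}$. Hence $\lambda=1$.
\end{proof}

\begin{lemma}[Propagation]\label{lem:spread}
Let $O$ be open. If $x=y$ on $O^2$ and $w=1$ on $O$, then $R(u,b)=1$ for all $u\in O$ and all $b\in\Y\setminus\{u\}$.
\end{lemma}

\begin{proof}
Fix $b$. Put $f_u=x_{ub}$, $g_u=\sqrt{w_b}\,y_{ub}$, $h_{uv}=f_uf_v-g_ug_v$ and $\gamma=1-w_b$. For $u,v\in O$, identity \eqref{eq:main} reads
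\begin{equation}\label{eq:spread}
\gamma(1-x_{uv}^2)=h_{uu}+h_{vv}-2x_{uv}h_{uv},
\end{equation}
and the claim is that $h_{uu}=\gamma$.

Suppose not. There is then a nonempty open $O'\subseteq O$ such that $\gamma x_{uv}-h_{uv}$ has a constant nonzero sign for $u,v\in O'$. We may also assume that $f$ is either identically zero or nowhere zero on $O'$. By Lemma~\ref{lem:level}, applied to $g/f$ in the second case, the vectors $(f_u,g_u)$ are proportional on an infinite set $S\subseteq O'$. So $h$ has rank at most one on $S$, and $h_{uv}^2=h_{uu}h_{vv}$ there.

If $\gamma=0$, then \eqref{eq:spread} gives $|x_{uv}|\ge1$ on $S$, which is impossible. If $\gamma\ne0$, it gives
\[
(\gamma x_{uv}-h_{uv})^2=(\gamma-h_{uu})(\gamma-h_{vv}).
\]
Since its sign is constant, $\gamma x-h$ has rank one on $S$. Thus $x$ has rank at most two on $S$, which is also impossible.
\end{proof}

% =====================================================================
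\section{Algebraic rigidity}\label{sec:alg}
% =====================================================================

A \emph{Nash function} on a ball, or a product of balls, is an analytic function that is algebraic over the polynomials. We use two standard facts~\cite{BCR}. The zeros of a nonzero Nash function lie among those of a nonzero polynomial, and the implicit function theorem holds for Nash functions.

A \emph{chart} on a nonempty open set $O\subseteq\Y$ is a continuous map $\varphi$ from $O$ into an open ball $\Omega\subseteq\R^n$ such that
\begin{itemize}
\item[(i)] no nonzero polynomial vanishes on $\varphi(O')$, for any nonempty open $O'\subseteq O$;
\item[(ii)] over $O$, the functions $x$ and $y$ are pullbacks of Nash functions on $\Omega^2$, and $w$ is the pullback of a Nash function on $\Omega$.
\end{itemize}
The image $\varphi(O)$ need not be open. This allows charts to exist for kernels that are merely continuous.

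\begin{lemma}[Existence of charts]\label{lem:chart}
Let $\psi:\Y\to\R^s$ be continuous, with $w$ among its coordinates. Suppose that $(x_{uv},y_{uv})$ solves two polynomial equations whose coefficients are polynomials in $\psi(u),\psi(v)$. Suppose also that their Jacobian in the two unknowns is nonsingular at $u=v=u_0$. Then every neighborhood of $u_0$ contains an open set with a chart.
\end{lemma}

\begin{proof}
By the implicit function theorem and continuity, $x_{uv}$ and $y_{uv}$ are Nash functions of $(\psi(u),\psi(v))$ for $u,v$ in a small neighborhood of $u_0$. Among its nonempty open subsets, choose $O$ so that the real Zariski closure $Z$ of $\psi(O)$ is minimal. Every nonempty open subset of $O$ then has the same closure, and it follows that $Z$ is irreducible. Some point of $\psi(O)$ is a nonsingular point of $Z$. Near it, $Z$ is the graph of a Nash map over a ball $\Omega$ in $n=\dim Z$ of the coordinates. Shrink $O$, and let $\varphi$ consist of these coordinates of $\psi$.
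\end{proof}

\begin{proposition}[Rigidity in a chart]\label{prop:core}
If $O$ has a chart, then $x=y$ on $O^2$ and $w=1$ on $O$.
\end{proposition}

\begin{proof}
We keep the letters $x,y,w$ for the Nash functions in (ii). By (i), symmetry, the unit diagonal and \eqref{eq:main} hold throughout $\Omega$. To \emph{shrink} $\Omega$ means to replace it by a smaller ball centered in $\varphi(O)$, and $O$ by the preimage of that ball. By (i), the center can avoid the zeros of any given nonzero Nash function. In particular, we may assume $w>0$. Lemma~\ref{lem:level}, applied to $\theta\circ\varphi$, gives the following.
\begin{itemize}
\item[$(*)$] There is no continuous real function $\theta$, defined near a point of $\varphi(O)$, such that $\Gamma_x$ vanishes on every triple of points with a common value of $\theta$.
\end{itemize}
It suffices to prove $x^2=y^2$. Analyticity and the unit diagonal then give $x=y$, and \eqref{eq:main} gives $w=1$. Assume from now on that $x^2\not\equiv y^2$.

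\medskip\noindent\emph{Step 1: the two arguments separate algebraically.}
Let $t_1,t_2,t_3$ be the coordinate vectors on $\Omega^3$. Write $x_{ij}=x(t_i,t_j)$, $y_{ij}=y(t_i,t_j)$ and $W=w(t_1)w(t_2)w(t_3)$. Embed the complex-valued Nash functions on $\Omega^3$ in an algebraic closure $\F$ of $\C(t_1,t_2,t_3)$. Let $\F_i$ and $\F_{ij}$ be the algebraic closures of $\C(t_i)$ and $\C(t_i,t_j)$ in $\F$. Lemma~\ref{lem:field} in Appendix~\ref{app:field} states that
\[
\F_{12}\cap\F_{13}\F_{23}=\F_1\F_2 .
\]
We claim that $x_{12},y_{12}\in\F_1\F_2$.

Suppose $x_{12}\notin\F_1\F_2$. By symmetry, for each $\{i,j,l\}=\{1,2,3\}$ there is an automorphism $\tau_{ij}$ of $\F$ that fixes $\F_{il}\F_{jl}$ pointwise and moves $x_{ij}$. Put
\[
\xi_{ij}=(\tau_{ij}-1)x_{ij}\ne0,\qquad \eta_{ij}=(\tau_{ij}-1)y_{ij}.
\]
Both lie in $\F_{ij}$, and all three automorphisms fix $W$. Applying $(\tau_{12}-1)(\tau_{13}-1)$ to \eqref{eq:main}, and then $\tau_{23}-1$, we obtain
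\[
\xi_{12}\xi_{13}x_{23}=W\eta_{12}\eta_{13}y_{23},\qquad
\xi_{12}\xi_{13}\xi_{23}=W\eta_{12}\eta_{13}\eta_{23}.
\]
So the $\eta_{ij}$ are nonzero and $x_{23}/\xi_{23}=y_{23}/\eta_{23}$. The same holds for the other two pairs. Multiplying the three relations gives the identity of Nash functions
\[
x_{12}x_{13}x_{23}=Wy_{12}y_{13}y_{23}.
\]
Setting $t_1=t_2=t_3$ gives $w=1$. Setting $t_1=t_2$ then gives $x^2=y^2$, contrary to our assumption. The argument for $y_{12}$ is the same, with $1/w$ in place of $w$.

\medskip\noindent\emph{Step 2: a rational model.}
By Step 1, there is a finite Galois extension $E$ of $\C(t)$ with $x_{12},y_{12}\in E_1E_2$, where $E_i$ is the copy of $E$ in $\F_i$. Shrink $\Omega$ so that the minimal polynomial of a primitive element of $E$ splits into Nash branches, and extend the embedding in $\F$ to the new Nash functions. The branches in the variable $t_i$ generate $E_i$. Hence $\alpha x=\beta$, where $\alpha\ne0$ and $\beta$ are finite sums of products $f(t_1)g(t_2)$ of Nash functions. Taking real or imaginary parts, we may assume that all these factors are real. The same holds for $y$.

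Let $V$ be the complex Zariski closure of the joint graph over $\Omega$ of $\sqrt w$ and all these factors. It is an irreducible affine variety of dimension $n$, defined over $\R$. Now $x$ and $y$ are symmetric rational functions on $V\times V$, defined over $\R$, that satisfy \eqref{eq:main}. Let $\Pi\subset V\times V$ be the union of their polar divisors. Delete from $V$ the zeros of a suitable nonzero real polynomial in $t$, and shrink $\Omega$, so that:
\begin{itemize}
\item $V$ is smooth, $t:V\to\C^n$ is \'etale, $w$ has no zeros, and $\Omega\subset V$;
\item every component of $\Pi$ projects dominantly onto both factors.
\end{itemize}
The set $\Omega\times\Omega$ misses $\Pi$, because $x$ and $y$ are analytic there.

Given a real rational function $\theta$ on $V$, we can shrink $\Omega$ so that its center has a coordinate box in which $\theta$ is either constant or the first coordinate. We call this a \emph{$\theta$-box}. Each level set in the box is connected and consists of smooth points of the complex level set. It therefore lies in one irreducible component of the latter.

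\medskip\noindent\emph{Step 3: there is a pole.}
Suppose $\Pi=\emptyset$, so that $x$ and $y$ are regular on $V\times V$. For $b\in\varphi(O)$, put
\[
a_{uv}=x^b_{uv},\qquad e_{uv}=\sqrt{w_uw_vw_b}\;y^b_{uv},\qquad \theta(u)=e_{uu}/a_{uu}.
\]
Identity \eqref{eq:main} factors as
\begin{equation}\label{eq:factor}
(a_{uv}-e_{uv})(a_{uv}+e_{uv})=a_{uu}a_{vv}\bigl(1-\theta(u)\theta(v)\bigr).
\end{equation}
By Lemma~\ref{lem:prop}, we can choose $b$ so that $\theta\not\equiv1$. Both $a_{uu}$ and $\theta(u)$ are positive on $\varphi(O)\setminus\{b\}$. Hence there is a $\theta$-box on which $a_{uu}>0$ and $\theta^2\ne1$.

Let $S$ be a level set in this box, and let $F\supseteq S$ be an irreducible component of $\{u\in V:a_{uu}\ne0,\ \theta(u)=c\}$. By \eqref{eq:factor}, the regular functions $a\pm e$ have no zeros on $F\times F$. Rosenlicht's unit theorem~\cite{Ros} states that a nowhere vanishing regular function on a product of two irreducible complex varieties has the form $f(u)g(v)$. Since $a\pm e$ is symmetric and $S$ is connected, it follows that
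\[
a_{uv}\pm e_{uv}=(1\pm c)\sqrt{a_{uu}a_{vv}}\qquad(u,v\in S).
\]
Thus $x_{uv}=x_{ub}x_{vb}+\sqrt{a_{uu}a_{vv}}$ has rank at most two on $S$. This contradicts $(*)$, so $\Pi\ne\emptyset$.

\medskip\noindent\emph{Step 4: the identity at a pole.}
Let $D$ be a component of $\Pi$. Since $D$ dominates both factors, $x_{13},x_{23},y_{13},y_{23}$ have no pole along $D\times V$. By \eqref{eq:main}, neither has
\begin{equation}\label{eq:reg}
x_{12}^2-Wy_{12}^2-2x_{12}x_{13}x_{23}+2Wy_{12}y_{13}y_{23}.
\end{equation}
So $x$ and $y$ have poles of the same order along $D$, and $\nu=(x/y)|_D$ satisfies $\nu^2=W$ on $D\times V$. As $\nu$ does not depend on the third point, $w$ is constant. Put $\mu=w^3$. Then $\nu=\nu_D$ is one of the two constants $\pm\sqrt\mu$. Dividing \eqref{eq:reg} by $x_{12}+\nu y_{12}$ shows that $\rho=x-\nu y$ has no pole along $D$, and that
\begin{equation}\label{eq:pole}
x_{ub}x_{vb}-\nu\,y_{ub}y_{vb}=\rho(u,v)
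\end{equation}
as rational functions of $((u,v),b)\in D\times V$. The right side does not depend on $b$.

\medskip\noindent\emph{Step 5: the poles are governed by one real function.}
Fix a countable algebraically closed field $\F_0\subset\C$ over which $V,x,y,w$ are defined. ``Generic'' means generic over $\F_0$ and over any further points that are named. Let
\[
\Sigma=\Pi\cup\{(u,v)\notin\Pi:\ x_{uv}^2=y_{uv}^2\},
\]
a proper closed subset of $V\times V$. Write $\Pi_u$ and $\Sigma_u$ for the fibers over $u$. For generic $u$, the fiber $\Pi_u$ is a hypersurface in $V$. We claim that
\begin{equation}\label{eq:square}
\Pi_u\times\Pi_u\subseteq\Sigma .
\end{equation}
Let $(v,b)$ be generic over $u$ in a product of two components of $\Pi_u$. Then $(u,v)$ and $(u,b)$ are generic points of components $D$ and $D'$ of $\Pi$. If $(v,b)\notin\Pi$, divide \eqref{eq:pole} by $x_{u\cdot}$ and evaluate at $b$. This gives $x_{vb}=(\nu_D/\nu_{D'})y_{vb}=\pm y_{vb}$, and \eqref{eq:square} follows.

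Now let $(u,v)$ be generic in $D$, and let $F$ be the component of $\Pi_v$ through $u$. By \eqref{eq:square}, $\Pi_u\subseteq\Sigma_v\ne V$. So each component of $\Pi_u$ is a component of $\Sigma_v$, and is defined over $\overline{\F_0(v)}$. Every $u'\in F$ that is generic over $v$ is the image of $u$ under an automorphism of $\C$ fixing this field. Hence
\begin{equation}\label{eq:same}
\Pi_{u'}=\Pi_u\qquad\text{for all such }u'.
\end{equation}

For generic $u$, let $P(u;z)$ be the reduced equation of the hypersurface $\overline{t(\Pi_u)}\subset\C^n$, with leading coefficient one in a fixed monomial order. Its coefficients are rational functions of $u$. They are defined over $\F_0$ and over $\R$, because $\Pi$ is. They are not all constant, because $\Pi$ dominates the second factor. Let $\theta$ be a nonconstant coefficient. For generic $u$, let $F_u$ be the closure of the unique component of $\{\theta=\theta(u)\}$ through $u$.

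Return to a generic point $(u,v)$ of $D$. By \eqref{eq:same}, $\theta$ is constant on the hypersurface $F$, so $F=F_u$. By symmetry, the component of $\Pi_u$ through $v$ is $F_v$. Now \eqref{eq:same} gives $F_u\times F_v\subseteq\Pi$. Since $(u,v)$ lies on no other component of $\Pi$,
\begin{equation}\label{eq:product}
F_u\times F_v\subseteq D .
\end{equation}
Also $F_u\times F_u\subseteq\Sigma$, by \eqref{eq:square} applied to $v$. This set is irreducible, and at its point $(u,u)$ both $x$ and $y$ are regular and equal to one. The same is true for $F_v$. Therefore
\begin{equation}\label{eq:leaf}
x=y\quad\text{on }F_u\times F_u\text{ and on }F_v\times F_v .
\end{equation}

\medskip\noindent\emph{Step 6: the kernel degenerates on the level sets.}
We show that $\Gamma_x=0$ on $F_u^3$ or on $F_v^3$. If $\mu\ne1$, this follows from \eqref{eq:main} and \eqref{eq:leaf}. Let $\mu=1$, and let $b\in V$ be generic over $(u,v)$. Any two such points are conjugate over $\overline{\F_0(u,v)}$, so the same one of the following two cases holds for all of them.

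Suppose that $x_{\cdot b}$ and $y_{\cdot b}$ are linearly independent on $F_v$. By \eqref{eq:product}, identity \eqref{eq:pole} restricts to $F_u\times F_v$. It shows that the functions $\rho(\cdot,v')$, for general $v'\in F_v$, span a space of dimension at most two that contains $x_{\cdot b}|_{F_u}$. This space does not depend on $b$. Hence $x$ has rank at most two on $F_u\times V$, and $\Gamma_x=0$ on $F_u^3$.

Otherwise $y_{\cdot b}=c\,x_{\cdot b}$ on $F_v$, where $c=y_{vb}/x_{vb}$. Here $c^2\ne1$, because $(v,b)$ is generic in $V\times V$. For $p,q\in F_v$, identities \eqref{eq:main} and \eqref{eq:leaf} give
\[
(1-c^2)\bigl(x_{pb}^2+x_{qb}^2-2x_{pq}x_{pb}x_{qb}\bigr)=0 .
\]
So $x_{pq}=\tfrac12(x_{pb}/x_{qb}+x_{qb}/x_{pb})$ has rank at most two, and $\Gamma_x=0$ on $F_v^3$.

All generic points of $V$ are conjugate over $\F_0$. Thus $\Gamma_x=0$ on $F_u^3$ for every generic $u$. Generic points are dense in $\Omega$, because $\F_0$ is countable. By continuity, $\Gamma_x$ vanishes on all triples from each level set of a $\theta$-box. This contradicts $(*)$ and completes the proof.
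\end{proof}

% =====================================================================
\section{Identifiability of the kernel}
% =====================================================================

We can now describe all kernels that share a given $k$-DPP.

\begin{theorem}[One cardinality determines the kernel]\label{thm:main}
Let $\Y$ satisfy \emph{(D)}, let $k\ge3$, and let $L\in\mathcal L_k$. Let $M$ be any kernel with $0<Z_k(M)<\infty$. Then $P^k_M=P^k_L$ if and only if there is $c>0$ such that
\begin{equation}\label{eq:all}
\det(M_A)=c^{|A|}\det(L_A)\qquad\text{for all }A\subset\Y\text{ with }|A|\le k .
\end{equation}
In that case $|M|=c|L|$. Moreover, $M=cL$ under either of the following conditions.
\begin{enumerate}
\item The set $\{(u,v):L_{uv}\ne0\}$ is connected.
\item The space $\Y$ is connected, and $\{u:L_{ub}\ne0\}$ is dense for some $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
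Clearly \eqref{eq:all} implies that the laws are equal. We prove the converse.

\emph{The case $k=3$.}
Rescale $M$ so that we are in the setting of Section~\ref{sec:three}. For fixed $b$, view \eqref{eq:main} as an equation for $(x_{uv},y_{uv})$. Its coefficients are polynomials in the values of $w,x_{\cdot b},y_{\cdot b}$ at $u$ and $v$. Its gradient in the two unknowns is $(-2x^b_{uv},\,2w_uw_vw_b\,y^b_{uv})$. At $u=v\ne b$, this is a nonzero multiple of
\begin{equation}\label{eq:grad}
\bigl(-1,\ w_uR(u,b)\bigr).
\end{equation}

Suppose that $R$ is not constant. As $R$ is symmetric, there are $b,b'$ such that $R(\cdot,b)\ne R(\cdot,b')$ on a nonempty open set. There the equations for $b$ and $b'$ have independent gradients, so Lemma~\ref{lem:chart} gives a chart on an open subset. Proposition~\ref{prop:core} and Lemma~\ref{lem:spread} give $R(\cdot,b)=R(\cdot,b')=1$ on that subset, a contradiction. So $R$ is a constant $r>0$, and
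\begin{equation}\label{eq:two}
r(1-x_{uv}^2)=w_uw_v(1-y_{uv}^2).
\end{equation}

At $u=v$, the gradient of \eqref{eq:two} is a nonzero multiple of $(-1,w_u^2/r)$. It is independent of \eqref{eq:grad} unless $w_u=r^2$. If the open set $\{w\ne r^2\}$ were nonempty, it would therefore contain an open set with a chart. On that set, Proposition~\ref{prop:core} would give $w=1$ and $r=1$, which is absurd. Hence $w\equiv r^2$. Now \eqref{eq:two} is the hypothesis of Lemma~\ref{lem:prop} with $O=\Y$. So $w=1$ and $x^2=y^2$ everywhere, which proves \eqref{eq:all}.

\emph{General $k$.}
Put $Q(A)=\det(M_A)/\det(L_A)>0$ for $|A|\le k$, with $Q(\emptyset)=1$. Suppose that $Q$ is constant on sets of size $j$, where $3\le j\le k$. This holds for $j=k$. For $|B|=j-3$, the Schur complements of $L$ and $M$ at $B$ are kernels on $\Y\setminus B$. Their minors of order three are positive and proportional. The case $k=3$ used nothing else, so
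\begin{equation}\label{eq:geom}
Q(B\cup A)=Q(B)\,c_B^{|A|}\qquad(A\cap B=\emptyset,\ |A|\le3)
\end{equation}
for some $c_B>0$. Two sets of size $j-1$ that differ in one point contain a common $B$. Hence $Q$ is constant on sets of size $j-1$. Descending to $j=3$, where $B=\emptyset$, we find that $Q(A)$ depends only on $|A|$. By \eqref{eq:geom}, any four consecutive values form a geometric progression. This proves \eqref{eq:all}.

\emph{Signs.}
Rescale so that $c=1$. The minors of orders one and two show that the diagonals agree and that $|M|=|L|$. Under condition 1, the ratio $M/L$ is continuous with values $\pm1$ on a connected set containing the diagonal, so it equals one.

Under condition 2, put $s_u=M_{ub}/L_{ub}\in\{\pm1\}$ on the dense set $U=\{u:L_{ub}\ne0\}$. The minors of order three give $M_{uv}M_{ub}M_{vb}=L_{uv}L_{ub}L_{vb}$, so $M_{uv}=s_us_vL_{uv}$ on $U^2$. Both kernels are positive near the diagonal. Thus $s$ extends to a locally constant function on $\Y$. It is therefore constant, and $M=L$.
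\end{proof}

Gaussian, Mat\'ern and Cauchy kernels are strictly positive definite and have no zeros. Both properties survive multiplication by positive continuous quality weights and composition with a continuous injective feature map. Take any such kernel with integrable diagonal on a connected domain of dimension at least two. By Theorem~\ref{thm:main}, each of its $k$-DPPs with $k\ge3$ determines its eigenspaces, the ratios of its eigenvalues, and all its other fixed-size laws. Conditioning on the cardinality loses exactly one scalar. This also makes nonparametric estimation possible.

\begin{corollary}[Consistent recovery]
Let $\Y$ be compact and $m$ finite. Let $\mathcal K$ be a set of kernels, compact in the uniform norm, each with $Z_k>0$ and with diagonal of integral one. Let $L\in\mathcal K$ satisfy the hypotheses of Theorem~\ref{thm:main} and one of its two conditions. Given $T$ independent samples from $P^k_L$, let $\hat L_T\in\mathcal K$ minimize the Prokhorov distance from its $k$-DPP to the empirical law. Then $\hat L_T\to L$ uniformly, almost surely.
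\end{corollary}

\begin{proof}
Almost surely the empirical law tends weakly to $P^k_L$, and hence so does $P^k_{\hat L_T}$. The map $M\mapsto P^k_M$ is continuous on $\mathcal K$. By Theorem~\ref{thm:main}, every limit point of $\hat L_T$ has the form $cL$, and the normalization forces $c=1$.
\end{proof}

The positivity assumption in Theorem~\ref{thm:main} cannot be dropped. For $f:\Y\to\R^k$, the $k$-DPP of $f(u)^\top Gf(v)$ does not depend on the positive definite matrix $G$. The next examples address the other hypotheses.

\begin{example}[Dimension one]\label{ex:elliptic}
Fix an elliptic modulus $\kappa\in(0,1)$ with quarter period $K$. On the interval $(0,2K)$, let
\[
L_{uv}=\dn(u-v),\qquad M_{uv}=\cn(u-v).
\]
With $s_u=\sn(u-b)$, the classical addition formulas say that conditioning on a point $b$ exchanges the two kernels:
\[
L_{uv}-L_{ub}L_{vb}=\kappa^2s_us_vM_{uv},\qquad
M_{uv}-M_{ub}M_{vb}=s_us_vL_{uv}.
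\]
For $b\notin A$, it follows that
\[
\det(L_{A\cup\{b\}})=\kappa^{2|A|}\det(M_A)\prod_{u\in A}s_u^2,\qquad
\det(M_{A\cup\{b\}})=\det(L_A)\prod_{u\in A}s_u^2 .
\]
Here $s_u\ne0$ for $u\ne b$. By induction, both kernels are strictly positive definite, and
\[
\det(L_A)=\kappa^{2\lfloor|A|/2\rfloor}\det(M_A)\qquad\text{for every finite }A.
\]
So $P^k_L=P^k_M$ for \emph{every} $k$, although the kernels are analytic, have unit diagonal, and satisfy $|L|\ne|M|$. The evaluation of each determinant is classical and goes back to Frobenius~\cite{Fro}. What matters here is that their ratio depends only on $|A|$.
\end{example}

\begin{example}[Two points are not enough]
On a bounded domain in $\R^d$, let $G_{uv}=e^{-|u-v|^2}$, and define $L=\sinh G$ and $M=\cosh G$ entrywise. Their power series show that both are strictly positive definite. Their minors of order two agree, since
\[
\sinh^21-\sinh^2G_{uv}=\cosh^21-\cosh^2G_{uv}.
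\]
Hence $P^2_L=P^2_M$. The diagonals differ, so \eqref{eq:all} fails.
\end{example}

\begin{example}[Signs that $k$ points cannot see]
Let $\Y=\R^d$ with Gaussian measure. Let $g$ be a continuous strictly positive definite function supported in the unit ball, and let $|z|>k\ge3$. Put
\[
L^\pm_{uv}=3g(u-v)\pm\bigl(g(u-v-z)+g(u-v+z)\bigr).
\]
Both kernels are strictly positive definite, since their spectral densities $\hat g(\omega)(3\pm2\cos z^\top\omega)$ dominate $\hat g$. A cycle of at most $k$ nonzero entries takes as many steps near $z$ as near $-z$. So the minors of order at most $k$ agree. Yet the kernels are not sign similar: they are distinct, and they are equal and positive near the diagonal of a connected space. Thus \eqref{eq:all} is the exact equivalence in general.
\end{example}

% =====================================================================
\section{Conclusion}
% =====================================================================

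In dimension at least two, a $k$-DPP with $k\ge3$ and positive density determines all lower-order minors of its continuous kernel, up to scale. For zero-free kernels on a connected space, it determines the kernel up to scale. In this setting, the scale invariance of~\cite{HY} is the entire identifiability gap between the DPP and the $k$-DPP.

The theorem does not cover intervals or finite ground sets. Example~\ref{ex:elliptic} and Appendix~\ref{app:even} give exceptional kernels in both settings, and we have not classified all of them. Rates of estimation and complex Hermitian kernels also remain to be studied.

\appendix

\section{An intersection of algebraic closures}\label{app:field}

The following fact is known from the amalgamation theory of fields; see~\cite{CH}. We include the usual specialization proof.

\begin{lemma}\label{lem:field}
In the notation of Step 1, $\F_{12}\cap\F_{13}\F_{23}=\F_1\F_2$.
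\end{lemma}

\begin{proof}
One inclusion is clear. Let $z$ lie in the intersection. Write $z=\varepsilon/\delta$, where $\varepsilon$ and $\delta\ne0$ are polynomials in finitely many $a_i\in\F_{13}$ and $b_i\in\F_{23}$. The finitely generated domain $\mathcal A=\F_{12}[t_3,a_i,b_i,1/\delta]$ contains the polynomial ring $\F_{12}[t_3]$. By Chevalley's theorem, for $c$ outside a proper algebraic subset of $\F_{12}^n$, the substitution $t_3\mapsto c$ extends to an $\F_{12}$-homomorphism $\mathcal A\to\F_{12}$.

Each $a_i$ is a root of a nonzero polynomial over $\C[t_1,t_3]$, and each $b_i$ of one over $\C[t_2,t_3]$. Since $\C^n$ is Zariski dense in $\F_{12}^n$, we can take $c\in\C^n$ such that these polynomials stay nonzero. The homomorphism then sends the $a_i$ into $\F_1$, the $b_i$ into $\F_2$, and $\delta$ to a nonzero element. It fixes $z$, so $z\in\F_1\F_2$.
\end{proof}

\section{A second exceptional family}\label{app:even}

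The elliptic pair is not the only obstruction in dimension one. The next family perturbs a rescaled anti-L\"owner matrix~\cite{Aud} by a matrix of rank two.

\begin{proposition}[Equal minors of even order]
For real numbers $u_i,f_i,\gamma$, let
\[
L^\gamma_{ij}=\frac{f_i+f_j}{2\cosh(u_i-u_j)}+2\gamma\cosh(u_i-u_j).
\]
Then $L^\gamma$ and $L^{-\gamma}$ have the same principal minors of every even order.
\end{proposition}

\begin{proof}
We may assume that the matrix itself has even order. With $\alpha_i=e^{u_i}$ and $\beta_i=e^{-u_i}$, we have $L^\gamma=L^0+\gamma(\alpha\beta^\top+\beta\alpha^\top)$. So $\det L^\gamma$ has degree at most two in $\gamma$, and its linear coefficient is twice that of $\det(L^0+t\beta\alpha^\top)$. The matrix $S_{ij}=\alpha_iL^0_{ij}\beta_j-f_i$ is skew-symmetric, and
\[
\det(L^0+t\beta\alpha^\top)=\det\bigl(S+(f+t\mathbf 1)\mathbf 1^\top\bigr)
=\det S+\mathbf 1^\top\mathrm{adj}(S)(f+t\mathbf 1).
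\]
In even order $\mathrm{adj}(S)$ is skew-symmetric, so this expression does not depend on $t$.
\end{proof}

Take $f(u)=1+2a\cosh2u$ with $a\ge|\gamma|>0$. The resulting kernels
\[
\operatorname{sech}(u-v)+2a\cosh(u+v)\pm2\gamma\cosh(u-v)
\]
are strictly positive definite. On a bounded interval they have the same $k$-DPP for every even $k$, and they violate \eqref{eq:all}. On any finite set of at least two points, the values $f_i$ can also be perturbed independently without losing positive definiteness. This gives large families of non-identifiable matrices in the setting of~\cite{HY}, including values of $(N,k)$ for which the dimension count there gives no information.

\end{document}
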